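\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tO}{\widetilde O}
\newcommand{\E}{\mathbf E}

\title{Learning density matrices from many constraints with a near-optimal number of quantum queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the quantum query complexity of learning an $n\times n$ density matrix that minimizes, up to $\varepsilon$, the largest violation among $m$ linear constraints. This problem underlies the learning of quantum states, large-margin learning of positive semidefinite matrices, and quantum semidefinite programming. The best known bound is $\tO(\sqrt m\,\varepsilon^{-4}+\sqrt n\,\varepsilon^{-5})$. We improve it to $\tO(\sqrt m\,\varepsilon^{-2}+\sqrt n\,\varepsilon^{-3.5})$ by selecting violated constraints in batches, without any commutativity or incoherence assumption. We also prove that the first term is optimal up to logarithmic factors. This determines the query complexity when there are many constraints.
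\end{abstract}

\section{Introduction}

A density matrix is a positive semidefinite matrix of trace one. Such matrices are the hypotheses in the learning of quantum states \cite{Aar07,Aar18,ACHKN} and, after normalization, in the learning of kernels and distances \cite{TRW}. In these tasks each example is a Hermitian matrix $A_j$, and the learner seeks a density matrix $\rho$ for which all the losses $\tr(A_j\rho)$ are small. For instance, if $A_j=-y_jX_j$ for labelled instances $(X_j,y_j)$, then minimizing the largest loss maximizes the margin.

Quantum algorithms can solve this problem with a number of queries that is sublinear in both the number $m$ of examples and the dimension $n$. Brand\~ao and Svore \cite{BS} and van Apeldoorn et al.\ \cite{AGGW} obtained the dependence $\sqrt{mn}$ from the matrix multiplicative weights method \cite{AK,TRW}. Brand\~ao et al.\ \cite{BKLLSW} separated the search over examples from the preparation of the hypothesis by a fast version of the quantum OR lemma \cite{HLM}, and applied the result to state learning. Van Apeldoorn and Gily\'en \cite{AG} then proved the bound
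\begin{equation}\label{old}
\tO\big(\sqrt m\,\varepsilon^{-4}+\sqrt n\,\varepsilon^{-5}\big),
\end{equation}
together with a lower bound of order $\sqrt m/\varepsilon$ up to logarithms. For diagonal matrices, that is, for zero-sum games, the accuracy factor was later reduced to $\varepsilon^{-2.5}$ \cite{BGJST,GJLW}. Those algorithms represent the hypothesis by classical samples, which requires a common eigenbasis. To our knowledge, (\ref{old}) is still the best general bound.

The dependence on $\varepsilon$ has thus remained open, even for the term in $\sqrt m$, whose exponent was only known to lie between $1$ and $4$. It decides when the quantum speedup is real, especially now that sublinear classical solvers exist for sparse instances \cite{BDGV}. In this paper we show that the exponent is $2$, and we also lower the exponent of the second term from $5$ to $3.5$.

The algorithm behind (\ref{old}) is greedy: it performs about $\varepsilon^{-2}$ searches, and each adds one violated constraint. A quantum search finds $k$ items at $\sqrt k$ times the cost of one, so it is desirable to add many constraints at once. There are two obstacles.

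The first is redundancy. Choosing several atoms per step is known to be effective for incoherent dictionaries \cite{LT}, but violated constraints may be nearly identical. We give each constraint a random level, and admit it once the number of time blocks on which it was violated reaches that level. This is done for all dyadic block lengths. The rule is a relative of Clarkson's iterative reweighting \cite{Cla}, whose quantum version for linear programs is studied in \cite{OV}. It needs only $\tO(\varepsilon^{-1})$ rounds, and the square roots of the batch sizes also sum to $\tO(\varepsilon^{-1})$.

The second is measurement disturbance. The tests for different constraints do not commute, and finding one violator may destroy all the copies of the hypothesis used to find it. We treat the OR tests for many groups of constraints as observables on a single collection of copies, and estimate them simultaneously by quantum gradient estimation \cite{Jor,Hug,ACGN}. This only requires reflections about the collection, which are quadratically cheaper than preparing it again.

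Section 2 fixes the model and recalls the tools we use. Section 3 presents the algorithm, the upper and lower bounds, and two applications. Section 4 contains the proofs, and Section 5 discusses what remains open.

\section{The query model and known tools}

Let $A_1,\dots,A_m$ be Hermitian $n\times n$ matrices with $\|A_j\|\le1$, where $m,n\ge2$. Write $A(p)=\sum_jp(j)A_j$ and
$$
\omega=\min_\rho\max_j\tr(A_j\rho)=\max_p\lambda_{\min}(A(p)),
$$
where $\rho$ ranges over density matrices and $p$ over probability vectors. We call $\rho$ \emph{$\varepsilon$-optimal} if $\max_j\tr(A_j\rho)\le\omega+\varepsilon$.

A \emph{block-encoding} of $B$ is a unitary $U$ with $(\langle0|\otimes I)U(|0\rangle\otimes I)=B$. We use the operator model of \cite{AG}. A \emph{query} is one application, possibly controlled or inverted, of $\sum_j|j\rangle\langle j|\otimes U_j$, where $U_j$ block-encodes $A_j$. The learner returns a classical description of a circuit that prepares its hypothesis, and this circuit may make queries. The notation $\tO$ hides powers of $\log(mn/\varepsilon)$, and of $\log(1/\delta)$ when an error parameter $\delta$ is present.

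Circuits that each make at most $q$ queries can be run in superposition with $O(q)$ queries in total, even if the control also selects the registers on which they act. Indeed, one pads them to a common pattern of controlled queries. We use this without further comment.

The first lemma collects consequences of the quantum singular value transformation \cite{GSLW}.

\begin{lemma}\label{qsvt}
Let $0<\delta<1/2$, and let $B$ be a block-encoded Hermitian matrix.
\begin{enumerate}
\item[(a)] For $0<\xi\le1$, $O(\xi^{-1}\log(1/\delta))$ uses of the encoding give a block-encoding of $P(B)$, where $P:[-1,1]\to[-1,1]$ and $|P(x)-\operatorname{sgn}x|\le\delta$ for $|x|\ge\xi$.
\item[(b)] For $\Gamma\ge1$, $O(\Gamma\log(\Gamma/\delta))$ uses give a block-encoding of $P(B)$, where $P:[-1,1]\to[-1,1]$ and $|P(x)-\Gamma x|\le\delta$ for $|x|\le1/(2\Gamma)$.
\item[(c)] Let $\Pi$ be a projector and $U$ a unitary with $\Pi U\Pi$ Hermitian. For $t>0$, $O(t+\log(1/\delta))$ controlled uses of $U$, $U^\dagger$ and $I-2\Pi$ implement $e^{it\Pi U\Pi}$ on the range of $\Pi$, up to error $\delta$.
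\item[(d)] Let $\bar\Lambda$ be the average of projectors $\Lambda_j$, and let $0<\gamma\le1$. Then $O(\gamma^{-1/2}\log(1/\delta))$ controlled uses of $\sum_j|j\rangle\langle j|\otimes(I-2\Lambda_j)$ give a block-encoding of $f_\gamma(\bar\Lambda)$, where $f_\gamma:[0,1]\to[-1,1]$ is at least $1-\delta$ on $[0,\gamma/4]$ and at most $-1+\delta$ on $[\gamma,1]$.
\end{enumerate}
\end{lemma}

Part (d) is an even threshold polynomial applied to the following map $V$: prepare a uniform superposition over $j$, and project by $\Lambda_j$. This map satisfies $V^\dagger V=\bar\Lambda$. The second lemma is Gibbs state preparation \cite{AGGW,AG,GSLW}.

\begin{lemma}\label{gibbs}
Let $T\ge1$ and $\|y\|_1\le T$. With $\tO(T\sqrt n)$ queries one can construct, with probability at least $1-\delta$, a unitary circuit that makes $\tO(T\sqrt n)$ queries and prepares a purification of a state within $\delta$ of $e^{-A(y)}/\tr e^{-A(y)}$ in trace norm.
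\end{lemma}

One use of such a circuit or its inverse, possibly with the choice of circuit in superposition, is called a \emph{preparation}.

\section{Learning by batched selection}

In this section we describe the algorithm, state its query complexity, and derive the applications.

\subsection{The algorithm}

By repeating constraints, assume $m=2^L$. The algorithm runs for $T=2^J\ge2$ rounds. For $b\in\{1,2,4,\dots,T\}$, a \emph{block of length $b$} is a set of rounds $\{(i-1)b+1,\dots,ib\}$. With a large absolute constant $C$, put
$$
\nu=\frac1{C\sqrt{T\ln(mT)}},\qquad \tau_\ell=2\ln(4mT)+2+\ell(L+3)\quad(0\le\ell\le L).
$$
Round $t$ produces a state $\rho_t$ and a number $c_t$. The loss of constraint $j$ in round $t$ and its \emph{violation} on a block $I$ are
$$
g_t(j)=\tr(A_j\rho_t),\qquad v_I(j)=\sum_{t\in I}\big(g_t(j)-c_t\big).
$$

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: Batched selection.}
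\smallskip\hrule\smallskip

\noindent\underline{Initialization.} Draw independent levels $\ell(j)\in\{0,\dots,L\}$ with $\Pr[\ell(j)\le\ell]=2^{\ell-L}$. Let $W_1=\{1\}\cup\{j:\ell(j)=0\}$, let $w_1$ be uniform on $W_1$, and set $H_0=0$ and $\rho_0=I/n$. Repeat Stages 1--4 for $t=1,\dots,T$.

\smallskip
\noindent\underline{Stage 1: Prediction.} Compute estimates $g'_t(j)$ of $g_{t-1}(j)$, $j\in W_t$, with accuracy $\nu$. Let $p_t$ be the probability vector on $W_t$ proportional to $w_t(j)e^{g'_t(j)/2}$.

\smallskip
\noindent\underline{Stage 2: Update.} Set $H_t=H_{t-1}+\frac12A(p_t)$ and $\rho_t=e^{-H_t}/\tr e^{-H_t}$. Compute nearly unbiased estimates $\tilde g_t(j)$ of $g_t(j)$, $j\in W_t$, with accuracy $\nu$. Set
$$
c_t=2\ln\sum_{j\in W_t}w_t(j)e^{\tilde g_t(j)/2}.
$$

\noindent\underline{Stage 3: Selection.} Start with $W=W_t$, and do the following for each $b\in\{2,4,\dots,T\}$ dividing $t$. Define the score $u(j)$ to be the $\ell(j)$-th largest of the numbers $v_I(j)-\tau_{\ell(j)}$, as $I$ ranges over the $t/b$ completed blocks of length $b$. Put $u(j)=-\infty$ if $j\in W$ or $t/b<\ell(j)$. Find a set $S$ with
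\begin{equation}\label{batch}
\{j:u(j)\ge0\}\subseteq S\subseteq\{j:u(j)>-L-1\},
\end{equation}
and add it to $W$. Afterwards set $W_{t+1}=W$.

\smallskip
\noindent\underline{Stage 4: Reweighting.} For $j\in W_{t+1}$ set
$$
w_{t+1}(j)=\Big(1-\frac1T\Big)w_t(j)e^{(\tilde g_t(j)-c_t)/2}+\frac1{T|W_{t+1}|},
$$
where the first term is zero for $j\notin W_t$.

\smallskip
\noindent\underline{Output.} Return the averages $\bar p$ and $\bar c$ of the $p_t$ and $c_t$, and a circuit for $\bar\rho=T^{-1}\sum_{t=1}^T\rho_t$.
\smallskip\hrule\medskip

The weights combine fixed share \cite{HW} with an optimistic prediction \cite{RS}. The estimates come from Lemma \ref{estimate}, and the search (\ref{batch}) from Lemma \ref{search}. The scores are never tabulated.

\subsection{Query complexity}

\begin{theorem}\label{upper}
Let $0<\varepsilon<1$. For a suitable $T=\tO(1/\varepsilon)$, Algorithm 1 can be implemented with
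\begin{equation}\label{new}
\tO\big(\sqrt m\,\varepsilon^{-2}+\sqrt n\,\varepsilon^{-3.5}\big)
\end{equation}
queries so that the following holds with probability at least $9/10$. The output circuit makes $\tO(\sqrt n/\varepsilon)$ queries and prepares an $\varepsilon$-optimal state. Moreover, $|\bar c-\omega|\le\varepsilon$, $\lambda_{\min}(A(\bar p))\ge\omega-\varepsilon$, and $\bar p$ has $\tO(\varepsilon^{-2})$ nonzero entries.
\end{theorem}

Compared with (\ref{old}), the two terms are smaller by the factors $\varepsilon^2$ and $\varepsilon^{1.5}$. The next theorem shows that the first term cannot be reduced further. Any such statement must charge for the output circuit, since otherwise that circuit could do all the learning.

\begin{theorem}\label{lower}
There are constants $c,C'>0$ with the following property. Let $0<\varepsilon\le1/8$ and $m,n\ge\varepsilon^{-2}$. Suppose that on every input a learner makes at most $Q$ queries and, with probability at least $9/10$, returns a circuit that prepares an $\varepsilon$-optimal state with at most $q$ queries. Then
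$$
Q+q\,\varepsilon^{-2}\log^{C'}(1/\varepsilon)\ge c\sqrt m\,\varepsilon^{-2}.
$$
\end{theorem}

An explicit matrix has $q=0$, and the Gibbs hypotheses of \cite{AG} and Algorithm 1 have $q=\tO(\sqrt n/\varepsilon)$. Hence, for $n\ge\varepsilon^{-2}$, the query complexity of learning with such hypotheses is $\widetilde\Theta(\sqrt m\,\varepsilon^{-2})$ as soon as $m$ exceeds $n\varepsilon^{-3}$ by a polylogarithmic factor.

\subsection{Applications}

The first application is the state learning problem of \cite{BKLLSW,AG}.

\begin{corollary}\label{state}
Let $\sigma$ be an unknown $n$-dimensional state, and let $E_1,\dots,E_m$ be block-encoded observables. With probability at least $9/10$ one can find a circuit for a state $\rho$ with $\max_j|\tr E_j(\rho-\sigma)|\le\varepsilon$, using either
\begin{enumerate}
\item[(i)] the number of queries in (\ref{new}), and $\tO(\varepsilon^{-2.5})$ controlled uses of a unitary preparing a purification of $\sigma$ and of its inverse; or
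\item[(ii)] $\tO(\sqrt m\,\varepsilon^{-2}+\sqrt n\,\varepsilon^{-5})$ queries and $\tO(\varepsilon^{-4})$ copies of $\sigma$.
\end{enumerate}
The output circuit does not use $\sigma$.
\end{corollary}

With $\tO(\varepsilon^{-4})$ copies, the previous query bound was (\ref{old}). The second application improves the bound $\tO(\sqrt m\,\gamma^4+\sqrt n\,\gamma^5)$ of \cite{AG} for semidefinite programs.

\begin{corollary}\label{sdp}
Consider the problem of maximizing $\tr(A_0X)$ subject to $X\succeq0$ and $\tr(A_jX)\le a_j$ for $1\le j\le m$. Assume that all matrices are block-encoded, that $\tr X\le R$ is one of the constraints, and that the $a_j\in[-R,R]$ are known. Assume also strong duality, with a dual optimum of $\ell_1$ norm at most $r$, where $R,r\ge1$. Then the optimal value can be found within $\varepsilon<1$, with probability at least $9/10$, using $\tO(\sqrt m\,\gamma^2+\sqrt n\,\gamma^{3.5})$ queries. Here $\gamma=Rr/\varepsilon$, and $\tO$ also hides powers of $\log\gamma$.
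\end{corollary}

\section{Proofs}

The proof of Theorem \ref{upper} rests on five lemmas. The first two implement the quantum steps, and the other three analyze the iteration. Throughout, $\delta$ is a sufficiently small inverse power of $mnT$, and inner subroutines are run with polynomially smaller errors.

The first lemma adapts the estimation of many observables in \cite{Hug,ACGN}, including the random shifts of \cite{ACGN}. We give the proof because we need a version that uses reflections and has no dependence on the dimension.

\begin{lemma}\label{estimate}
Let $\Psi$ be a unit vector, let $B_1,\dots,B_K$ be Hermitian matrices with an indexed block-encoding, and put $\beta_k=\langle\Psi|B_k|\Psi\rangle$. For $0<\xi\le1$ one can produce $\tilde\beta\in[-\pi,\pi]^K$ with
$$
\Pr\big[\|\tilde\beta-\beta\|_\infty>\xi\big]\le\delta,\qquad\|\E\tilde\beta-\beta\|_\infty\le\delta.
$$
Up to powers of $\log(K/(\xi\delta))$, this takes one copy of $\Psi$, $\sqrt K/\xi$ controlled reflections about $\Psi$, and $K/\xi$ uses of the encoding.
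\end{lemma}

\begin{proof}
Let $N=\lceil40/\xi\rceil$, and prepare the uniform superposition over $x\in\{0,\dots,N-1\}^K$. Put
$$
\bar x_k=\frac{x_k-(N-1)/2}{N},\qquad B_x=\sum_k\bar x_kB_k.
$$
One use of the encoding gives a block-encoding of $B_x/K$, controlled on $x$.

For uniform $x$, the $\bar x_k$ are independent, symmetric and bounded by $1/2$. Every monomial in them therefore has nonnegative expectation. Also $|\langle\Psi|B_{k_1}\cdots B_{k_{2i}}|\Psi\rangle|\le1$. Expanding the even powers and applying Hoeffding's lemma gives
$$
\E_x\langle\Psi|\cosh(\theta B_x)|\Psi\rangle\le\E_x\cosh\Big(\theta\sum_k\bar x_k\Big)\le e^{\theta^2K/8}.
$$
Hence the weight of $\Psi$ on eigenvalues of $B_x$ outside $[-s,s]$, averaged over $x$, is at most $2e^{-2s^2/K}$. It is zero for $s=K/2$. Given $\delta'$, we can thus make it at most $\delta'$ with some $s\le K/2$ of order $\min\{K,\sqrt{K\log(1/\delta')}\}$.

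Apply Lemma \ref{qsvt}(b) with $\Gamma=K/(2s)$ and error $\delta'$, and put $a_x=\langle\Psi|P(B_x/K)|\Psi\rangle$. Then
\begin{equation}\label{linear}
\E_x\Big|2sa_x-\sum_k\bar x_k\beta_k\Big|\le3K\delta'.
\end{equation}
Let $U$ be the resulting block-encoding, and let $\Pi$ project onto $\Psi$ with all ancillas zero, acting as the identity on $x$. On the range of $\Pi$, the operator $\Pi U\Pi$ multiplies $|x\rangle$ by $a_x$. By Lemma \ref{qsvt}(c) we can apply the phase $e^{2isNa_x}$ up to error $\delta'$. Up to logarithms, this takes $N\sqrt K$ reflections and $NK$ uses of the original encoding. By (\ref{linear}), the result is within $O(\sqrt{NK\delta'})$ of a state whose $x$ register is, up to a global phase,
$$
\bigotimes_{k=1}^K\frac1{\sqrt N}\sum_{x_k=0}^{N-1}e^{ix_k\beta_k}|x_k\rangle .
$$

Consider this ideal state. For each $k$, draw $\phi$ uniformly from $[0,2\pi)$, multiply by $e^{ix_k\phi}$, measure in the Fourier basis, and subtract $\phi$ from the observed angle. The result equals $\beta_k+e$ modulo $2\pi$, where $e\in(-\pi,\pi]$ has the even density
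$$
\frac{\sin^2(Ne/2)}{2\pi N\sin^2(e/2)}\le\frac{\pi}{2Ne^2}.
$$
In particular $\Pr[|e|>\xi/3]\le3\pi/(N\xi)<1/4$.

Repeat the procedure $O(\log(K/\delta))$ times. For each $k$, take the first outcome that lies within circular distance $2\xi/3$ of more than half of the outcomes, or the first outcome if there is none. Return its representative in $(-\pi,\pi]$. This rule commutes with reflections of the circle, so its circular error is symmetric. By the Chernoff bound, with probability at least $1-\delta/10$, for every $k$ more than half of the outcomes are within $\xi/3$ of $\beta_k$. In that case the circular error is at most $\xi$. Since $|\beta_k|\le1$, a circular error of size at most $\xi$ equals the real error. Symmetry now bounds the bias by $(\pi+1)\delta/10$. Taking $\delta'$ polynomially small in $\delta/(NK)$ accounts for the difference from the ideal state.
\end{proof}

The next lemma combines the OR argument of \cite{HLM,BKLLSW} and the binary search with decreasing thresholds of \cite{Aar18} with Lemma \ref{estimate}. Its point is that the number of copies does not grow with the batch size.

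\begin{lemma}\label{search}
With probability at least $1-\delta$, a search at length $b$ returns a set $S$ satisfying (\ref{batch}) after
$$
\tO\Big(Tb+\sqrt{Tb(|S|+1)}\Big)\text{ preparations and }\tO\Big(T\sqrt{m(|S|+1)}\Big)\text{ further queries.}
$$
\end{lemma}

\begin{proof}
\emph{The collection of copies.} For each completed block $I$ of length $b$, one preparation with $t\in I$ in uniform superposition gives a pure state $\psi_I$. Its reduced state is within $\delta$ of $\rho_I=b^{-1}\sum_{t\in I}\rho_t$. Let $\Psi$ be the tensor product of $\kappa=\Theta(b^2\log(T/\delta))$ copies of every $\psi_I$ and a workspace in the zero state. It has $F=\tO(Tb)$ factors, so a copy of $\Psi$ costs $\tO(Tb)$ preparations.

For each factor, consider the projector onto the orthogonal complement of that factor's state. These $F$ projectors commute. Their average has kernel spanned by $\Psi$, and its other eigenvalues are at least $1/F$. Lemma \ref{qsvt}(d) with $\gamma=1/F$ thus block-encodes an operator within any prescribed $\delta'$ of the unitary $2|\Psi\rangle\langle\Psi|-I$. Such an encoding implements that unitary with error $O(\sqrt{\delta'})$. A reflection about $\Psi$ therefore costs only $\tO(\sqrt{Tb})$ preparations.

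\emph{Testing one constraint.} Fix $d\in\{0,\dots,L\}$. One query block-encodes the average of $A_j$ over the $\kappa$ copies of $\psi_I$. The spectral distribution of this average in $\Psi$ is the law of a mean of $\kappa$ independent variables in $[-1,1]$. By Hoeffding's inequality, all but $\delta/(2T)$ of its mass is within $1/(4b)$ of $\tr(A_j\rho_I)$.

Now $v_I(j)=b\tr(A_j\rho_I)-\sum_{t\in I}c_t$, and the $c_t$ are known. After a shift and a rescaling of the average, Lemma \ref{qsvt}(a) and a Hadamard test distinguish
$$
v_I(j)\ge\tau_{\ell(j)}-d\qquad\text{from}\qquad v_I(j)\le\tau_{\ell(j)}-d-1
$$
with error $\delta/T$ and $\tO(b)$ queries. Run these tests coherently for all $I$. Accept if $j\notin W$ and at least $\ell(j)$ tests report the first case. Let $\Lambda_j$ be the projector that runs this circuit, projects on acceptance, and undoes the circuit. Then $I-2\Lambda_j$ costs $\tO(T)$ queries and no preparations, and
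$$
\|\Lambda_j\Psi\|^2\ge1-\delta\ \text{ if }u(j)\ge-d,\qquad\|\Lambda_j\Psi\|^2\le\delta\ \text{ if }u(j)\le-d-1.
$$

\emph{Testing a group.} For a set $G$ of constraints, let $\bar\Lambda$ be the average of $\Lambda_j$ over $j\in G$. Put $\gamma=1/(16|G|)$ and $B_G=f_\gamma(\bar\Lambda)$. Its block-encoding costs $\tO(T\sqrt{|G|})$ queries.

Suppose that $u(j)\ge-d$ for some $j\in G$. Write $\Psi=\Psi_-+\Psi_+$, where $\Psi_-$ is the component on the eigenvalues of $\bar\Lambda$ below $\gamma$. From $\Lambda_j\preceq|G|\bar\Lambda$ we get $\|\Lambda_j\Psi_-\|\le1/4$. Hence $\|\Psi_+\|\ge\sqrt{1-\delta}-1/4\ge0.74$, and so $\langle\Psi|B_G|\Psi\rangle\le0$.

Suppose instead that $u(j)\le-d-1$ for all $j\in G$. Then $\langle\Psi|\bar\Lambda|\Psi\rangle\le\delta$. By Markov's inequality, the weight of $\Psi$ on eigenvalues above $\gamma/4$ is at most $64m\delta$, and so $\langle\Psi|B_G|\Psi\rangle\ge0.9$.

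\emph{The search.} Traverse the binary tree of dyadic subsets of $\{1,\dots,m\}$ one depth at a time. The only candidate at depth $0$ is the root. At depth $d$, apply Lemma \ref{estimate} with $\xi=1/4$ to the observables $B_G$ of all candidates, and keep those with estimate below $1/2$. Their children are the next candidates. Let $S$ be the union of the singletons kept at depth $L$.

Assume that all estimates are accurate. A candidate containing a score at least $-d$ is kept, and a kept candidate contains a score greater than $-d-1$. This proves (\ref{batch}). It also shows that every kept set above depth $L$ has a kept child. The number $K_d$ of candidates at depth $d$ therefore satisfies $K_d\le\min\{2^d,2|S|+1\}$. Depth $d$ uses $\tO(1)$ copies of $\Psi$, $\tO(\sqrt{K_d})$ reflections, and
$$
\tO\big(K_dT\sqrt{m/2^d}\big)\le\tO\big(T\sqrt{mK_d}\big)
$$
further queries. Summing over $d$ completes the proof.
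\end{proof}

We turn to the iteration. In Stages 1 and 2 we use Lemma \ref{estimate} with $\xi=\nu/2$ and with $\Psi$ a single purified Gibbs state. Call a run \emph{regular} if all calls to Lemmas \ref{gibbs} and \ref{search} succeed, all estimates in Stages 1 and 2 have error at most $\nu$, and
\begin{equation}\label{noise}
\Big|\sum_{t=1}^Tp_t\cdot(\tilde g_t-g_t)\Big|\le1,\qquad\Big|\sum_{t\in I}\big(\tilde g_t(j)-g_t(j)\big)\Big|\le1
\end{equation}
for every block $I$ and every $j$ in the working set at the start of $I$.

A run is regular with probability at least $0.95$. To see this, replace $\tilde g_t(j)-g_t(j)$ by zero when $j\notin W_t$ or when its size exceeds $\nu$. The modified errors are bounded by $\nu$. Their means are $O(\delta)$ conditionally on the past, which includes $p_t$. Azuma's inequality and a union bound over the $O(mT)$ sums give (\ref{noise}) when $C$ is large.

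Write $D(\rho\|\sigma)=\tr\rho(\ln\rho-\ln\sigma)$ for the relative entropy.

\begin{lemma}\label{regret}
In a regular run the following hold.
\begin{enumerate}
\item[(a)] $|c_t|\le2$ for all $t$.
\item[(b)] $v_I(j)<\tau_0$ whenever $j$ is in the working set at the start of the block $I$.
\item[(c)] $\sum_tc_t\le T\lambda_{\min}(A(\bar p))+2\ln n+3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $w_t$ is a probability vector and $|\tilde g_t(j)|\le2$, which gives (a).

For (b), the weight of $j$ is at least $1/(mT)$ at the start of $I$ and at most $1$ after it. Since $(1-1/T)^T\ge1/4$, Stage 4 implies $\sum_{t\in I}(\tilde g_t(j)-c_t)\le2\ln(4mT)$. Now use (\ref{noise}).

For (c), the definition of $p_t$, Hoeffding's lemma and Jensen's inequality give
\begin{align*}
c_t&=2\ln\sum_jp_t(j)e^{(\tilde g_t(j)-g'_t(j))/2}-2\ln\sum_jp_t(j)e^{-g'_t(j)/2}\\
&\le p_t\cdot\tilde g_t+\tfrac14\|\tilde g_t-g'_t\|_\infty^2.
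\end{align*}
We have $\|\tilde g_t-g'_t\|_\infty\le\|\rho_t-\rho_{t-1}\|_1+2\nu$. Pinsker's inequality $\|\rho-\sigma\|_1^2\le2D(\rho\|\sigma)$ then yields
\begin{equation}\label{mix}
c_t\le p_t\cdot\tilde g_t+D(\rho_t\|\rho_{t-1})+2\nu^2.
\end{equation}
With $Z_t=\tr e^{-H_t}$, we also have $D(\rho_t\|\rho_{t-1})=-\frac12p_t\cdot g_t+\ln(Z_{t-1}/Z_t)$. Therefore
$$
\sum_{t=1}^T\big(p_t\cdot g_t+2D(\rho_t\|\rho_{t-1})\big)=2\ln\frac n{Z_T}\le2\ln n+T\lambda_{\min}(A(\bar p)).
$$
Sum (\ref{mix}) over $t$, and use (\ref{noise}), $D\ge0$ and $T\nu^2\le1$.
\end{proof}

The following covering bound is a known consequence of matrix multiplicative weights \cite{LRS,ACHKN}.

\begin{lemma}\label{cover}
For each $b$ there is a set $\mathcal C_b\subset\mathbf R^m$, depending only on the $A_j$, with $\log|\mathcal C_b|=O(b^2\log m\log n)$ and the following property. In a regular run, for every block $I$ of length $b$ there is $z_I\in\mathcal C_b$ with $\|v_I-z_I\|_\infty\le1$.
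\end{lemma}

\begin{proof}
Fix a density matrix $\rho$, put $\xi=1/(2b)$, and start from $\sigma=I/n$. As long as some $B\in\{\pm A_j\}$ has $\tr B(\rho-\sigma)>\xi$, replace $\sigma$ by the normalization of $\exp(\ln\sigma+\xi B)$. By the Golden--Thompson inequality and Hoeffding's lemma, the change of $D(\rho\|\sigma)$ is
$$
-\xi\tr(B\rho)+\ln\tr e^{\ln\sigma+\xi B}\le-\xi\tr B(\rho-\sigma)+\xi^2/2\le-\xi^2/2.
$$
Initially $D(\rho\|\sigma)\le\ln n$, so there are at most $8b^2\ln n$ steps. The final $\sigma$ belongs to a fixed family of at most $(2m+1)^{8b^2\ln n}$ states, and $b|\tr A_j(\rho-\sigma)|\le1/2$ for all $j$.

Let $\mathcal C_b$ consist of the vectors $(b\tr(A_j\sigma)-\alpha)_{j\le m}$, with $\sigma$ in this family and $\alpha$ an integer in $[-2b,2b]$. Apply the construction to $\rho=\rho_I$, and round $\sum_{t\in I}c_t$ using Lemma \ref{regret}(a).
\end{proof}

The last lemma is the central one. It shows that the selection rule controls every constraint while admitting only a few.

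\begin{lemma}\label{select}
\begin{enumerate}
\item[(a)] In a regular run, $\sum_{t=1}^T(g_t(j)-c_t)\le(LJ+1)\tau_L$ for every $j$.
\item[(b)] With probability at least $0.98$, the levels are such that $|W_1|\le101$ and, in every regular run and for every $b$, the searches at length $b$ admit $\tO(Tb)$ constraints in total.
\end{enumerate}
\end{lemma}

\begin{proof}
We first claim that in a regular run, for every $j$ and every $b\ge2$,
\begin{equation}\label{few}
\#\{\text{blocks $I$ of length $b$ with }v_I(j)\ge\tau_{\ell(j)}\}\le\ell(j).
\end{equation}
If $\ell(j)=0$, this is Lemma \ref{regret}(b). Otherwise, at the end of the $\ell(j)$-th such block, either $j\in W$ already, or $u(j)\ge0$ and $j$ is admitted. By Lemma \ref{regret}(b), no later block is counted.

(a) Fix $j$. Starting from $\{1,\dots,T\}$, recursively halve every block $I$ of length at least $2$ with $v_I(j)\ge\tau_L$. By (\ref{few}), at most $L$ blocks of each length are halved. We obtain a partition into at most $LJ+1$ blocks. Each part either has $v_I(j)<\tau_L$, or is a single round and has $v_I(j)\le3\le\tau_L$. Summing over the parts proves (a).

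(b) The expected number of constraints of level $0$ is one, so $|W_1|\le101$ with probability at least $0.99$. For $b\ge2$, $1\le\ell\le L$ and a sequence $z=(z_I)\in\mathcal C_b^{T/b}$ indexed by the blocks of length $b$, define
$$
Y_\ell(z)=\{j:z_I(j)>\tau_\ell-L-2\text{ for at least $\ell$ blocks }I\}.
$$
These sets do not depend on the levels. Condition on which constraints have level at most $\ell$. Each of them then has level exactly $\ell$ with probability $1/2$, independently. Thus, with probability at most $2^{-k}$, the set $Y_\ell(z)$ contains at least $k$ constraints of level $\ell$ and none of lower level. Take
$$
k=k_b=\big\lceil(T/b)\log_2|\mathcal C_b|+\log_2(100LJ)\big\rceil=\tO(Tb).
$$
By a union bound, with probability at least $0.99$ this happens for no triple $(b,\ell,z)$. Fix such levels.

Consider any regular run, and let $z$ be the sequence given by Lemma \ref{cover}. Since the union bound covers all sequences, it does not matter that the run depends on the levels. By (\ref{batch}), a constraint of level $\ell$ admitted at length $b$ has $v_I(j)>\tau_\ell-L-1$ on at least $\ell$ blocks. It therefore lies in $Y_\ell(z)$. On the other hand, every $j\in Y_\ell(z)$ has
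$$
v_I(j)>\tau_\ell-L-3=\tau_{\ell-1}
$$
on at least $\ell$ blocks. By (\ref{few}), its level cannot be below $\ell$. Hence $Y_\ell(z)$ contains fewer than $k_b$ constraints of level $\ell$. In total, at most $Lk_b$ constraints are admitted at length $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
With probability at least $9/10$, the run is regular and the levels satisfy Lemma \ref{select}(b). Assume this. Choose a power of two $T=\tO(1/\varepsilon)$ with
$$
(LJ+1)\tau_L\le\varepsilon T/4,\qquad2\ln n+3\le\varepsilon T/4.
$$
Lemmas \ref{select}(a) and \ref{regret}(c) give
$$
\omega\le\max_j\tr(A_j\bar\rho)\le\bar c+\frac\varepsilon4\le\lambda_{\min}(A(\bar p))+\frac\varepsilon2\le\omega+\frac\varepsilon2.
$$
One preparation produces $\bar\rho$ up to error $\delta\le\varepsilon/2$. Summing Lemma \ref{select}(b) over $b$ gives $|W_t|=\tO(T^2)$ for all $t$, which bounds the support of $\bar p$.

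It remains to count queries. The $T/b$ searches at length $b$ return disjoint sets $S$ of total size $\tO(Tb)$. By the Cauchy--Schwarz inequality,
$$
\sum_S\sqrt{|S|+1}\le\sqrt{\frac Tb\Big(\frac Tb+\tO(Tb)\Big)}=\tO(T).
$$
By Lemma \ref{search}, all the searches together use $\tO(T^2)$ preparations and $\tO(T^2\sqrt m)$ further queries.

By Lemma \ref{estimate}, Stages 1 and 2 of one round use $\tO(\sqrt{|W_t|}/\nu)=\tO(T^{1.5})$ preparations and $\tO(|W_t|/\nu)=\tO(T^{2.5})$ further queries. The whole run therefore uses
\begin{equation}\label{total}
\tO(T^{2.5})\text{ preparations and }\tO(T^2\sqrt m+T^{3.5})\text{ further queries.}
\end{equation}
Each preparation costs $\tO(T\sqrt n)$ queries, as does the construction of each of the $T$ Gibbs circuits. This proves (\ref{new}). Stopping any run that exceeds this budget makes the bound hold in the worst case.
\end{proof}

For Theorem \ref{lower} we use the adversary bound of Ambainis \cite{Amb}.

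\begin{lemma}\label{adversary}
Let $X$ and $Y$ be disjoint sets of bit strings, joined by a bipartite graph in which every vertex has degree at least $\Delta$. Let $l_{x,i}$ be the number of neighbours of $x$ that differ from $x$ at position $i$. Suppose that $l_{x,i}l_{y,i}\le l$ for every edge $xy$ and every $i$ with $x_i\ne y_i$. Then distinguishing $X$ from $Y$ with probability $2/3$ takes $\Omega(\Delta/\sqrt l)$ quantum queries.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $M$ be the largest even integer not exceeding $1/(4\varepsilon)$, and put $k=M^2$ and $h=\lfloor m/(2k)\rfloor\ge1$. For $1\le g\le k<n$, let $P_g=|0\rangle\langle g|+|g\rangle\langle0|$.

Form $k$ groups of $2h$ constraints. In each group, $h$ constraints have sign $s=1$ and $h$ have sign $s=-1$. Each constraint $j$ carries a hidden string $z_j\in\{\pm1\}^M$. In each group exactly one string, called special, has sum $0$, and all the others have sum $-2$. For a constraint of group $g$ and sign $s$, set
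$$
A_j=\frac12\Big(-sP_g+\frac1M\sum_{i=1}^Mz_j(i)\,I\Big).
$$
Any remaining constraints are $-I$. A linear combination of unitaries implements a query with $O(1)$ queries to the hidden bits.

Let $s_g$ be the sign of the special constraint of group $g$. In the pure state $2^{-1/2}(|0\rangle+M^{-1}\sum_gs_g|g\rangle)$, the expectation of $P_g$ is $s_g/M$. In this state every special constraint has loss $-1/(2M)$, and every other constraint has loss at most $\frac12(1/M-2/M)$. Hence $\omega\le-1/(2M)$. As $\varepsilon\le1/(4M)$, the special constraints force every $\varepsilon$-optimal $\rho$ to satisfy
$$
s_g\tr(P_g\rho)\ge\frac1{2M}\qquad(1\le g\le k).
$$
Apply Lemma \ref{estimate}, with $\xi=1/(4M)$ and $\delta=1/10$, to the known observables $P_g$ and the purified output of the learner's circuit. This recovers all the $s_g$ with $M^2\log^{O(1)}(1/\varepsilon)$ uses of that circuit and its inverse. So $\prod_gs_g$ can be computed with probability at least $4/5$ from $O(Q+q\varepsilon^{-2}\log^{C'}(1/\varepsilon))$ bit queries.

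Let $X$ and $Y$ be the inputs with $\prod_gs_g=1$ and $\prod_gs_g=-1$. Join two inputs if one arises from the other by the following change in a single group: a $+1$ of the special string is flipped, and a $-1$ of one string of the opposite sign is flipped. This relation is symmetric, and every input has degree
$$
\Delta=kh\,\frac M2\Big(\frac M2+1\Big).
$$
A position at which two neighbours differ lies in a special string of one of them, say $x$, and in a non-special string of the other, $y$. Then $l_{x,i}=h(M/2+1)$ and $l_{y,i}=M/2$. Lemma \ref{adversary} gives the lower bound $\Omega(kM\sqrt h)=\Omega(M^2\sqrt m)=\Omega(\sqrt m\,\varepsilon^{-2})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{state}]
Run Algorithm 1 with accuracy $\varepsilon/2$ on the $2m$ matrices $\pm\frac12(E_j-\tr(E_j\sigma)I)$, for which $\omega=0$. The unknown multiples of the identity do not affect the Gibbs states. Everywhere else the matrices are used only as observables. There we replace them by $\pm\frac12(E_j\otimes I-I\otimes E_j)$ and attach a copy of $\sigma$ to each Gibbs state, which leaves all expectations unchanged. Part (i) follows from (\ref{total}).

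For (ii), replace Lemma \ref{estimate} by averages of $\tO(\xi^{-2})$ Hadamard tests per observable, each on fresh states. These estimates have the same guarantees and need no reflections, so the purification of $\sigma$ appears only in the analysis. A search now uses $\tO(Tb(|S|+1))$ states, and the bound on its further queries is unchanged. All the searches together use $\tO(T^4)$ states. Stages 1 and 2 use $\tO(T\cdot T^2\nu^{-2})=\tO(T^4)$ states and further queries. Each state costs one copy of $\sigma$ and $\tO(T\sqrt n)$ queries.
\end{proof}

\begin{proof}[Proof of Corollary \ref{sdp}]
We use the standard reduction to feasibility \cite{AG}. For a guess $\theta\in[-R,R]$, consider in dimension $n+1$ the matrices
$$
\tfrac12\big((\theta/R)I-A_0\oplus0\big),\qquad\tfrac12\big(A_j\oplus0-(a_j/R)I\big)\quad(1\le j\le m).
$$
If $\theta\le\mathrm{OPT}$, then $\omega\le0$. If $\omega\le2\xi$, let $X$ be $R$ times the upper left $n\times n$ block of an optimal state. Then $\tr(A_0X)\ge\theta-4R\xi$ and $\tr(A_jX)\le a_j+4R\xi$. Pairing with the dual optimum gives $\theta\le\mathrm{OPT}+4R\xi(1+r)$.

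Take $\xi=\varepsilon/(16Rr)$. An estimate of $\omega$ within $\xi$ then certifies either $\theta>\mathrm{OPT}$ or $\theta\le\mathrm{OPT}+\varepsilon/2$. Apply binary search, using the median of logarithmically many runs of Algorithm 1 at each step.
\end{proof}

\section{Concluding Remarks}

This paper makes three contributions. Firstly, random levels and dyadic blocks allow violated constraints to be selected in batches, however strongly they are correlated. Secondly, a whole batch of non-commuting constraints can be found from polylogarithmically many collections of copies and cheap reflections. Thirdly, the resulting learner improves both terms of (\ref{old}), and its first term is optimal. We close with the limits of these results.

\begin{remark}
We have not shown that the term $\sqrt n\,\varepsilon^{-3.5}$ is optimal, so the complexity remains open when $m$ and $n$ are comparable. The searches contribute only $\tO(\sqrt n\,\varepsilon^{-3})$ to this term. The rest comes from estimating the losses of the whole working set in every round.
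\end{remark}

\begin{remark}
Our bounds count queries, whereas (\ref{old}) also bounds the number of gates, given quantum-readable memory. Our circuits use indexed access to many quantum registers and to the table of levels, and we do not claim a matching gate count.
\end{remark}

\begin{remark}
Theorem \ref{lower} concerns finding a hypothesis under inequality constraints. It does not cover the estimation of $\omega$ alone, or the realizable problem of Corollary \ref{state}. Either task might admit a smaller exponent of $1/\varepsilon$.
\end{remark}

\end{document}
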